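# The competitive facility location problem with uniform demand on a sphere of high dimension

Claude

*Autonomous unpublished manuscript*

**Keywords:** Competitive location; Stackelberg game; Upper bound; $(r|p)$-centroid; Poisson process

**Abstract.** A Leader and then a Follower open facilities at fixed costs $f$ and $g$ per facility, and each consumer uses the nearest one. We solve this game asymptotically when a unit demand is uniform on the sphere $\mathbb S^d$, facilities may be opened anywhere on the sphere, $\lambda=f/g$ is fixed, and $d\to\infty$, $g\to0$ at arbitrary relative rates. The Leader's optimal profit tends to $1-\lambda$, $1/(4\lambda)$, $2/3-4\lambda/9$ or $0$, with breakpoints at $\lambda=1/2$, $3/4$ and $3/2$. At equal costs the Leader admits entry and keeps two thirds of the market. We also find the limiting value of the $(r|p)$-centroid problem on the same sphere for $p\ge d^d$; when $r=p$ the Follower takes $5/9$. The proofs rest on a structure theorem for arbitrary arrangements of $O(1/g)$ facilities: in the limit, a random consumer sees tight clusters whose distances, measured by volume, form a mixed Poisson process. No rate of convergence is obtained.

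## 1. Introduction

We consider the competitive facility location problem of Beresnev [1]. Two sides open facilities in turn, pay a fixed cost for each, and collect the demand of the consumers who prefer their facilities. Both the number of facilities and their positions are decisions. A site need not be a geographical location. In the application to product lines [2] it is a kind of product, and if products are described by many attributes then the space of sites has high dimension.

The decisions form a Stackelberg game between a Leader and a Follower. Three questions about it are basic. How much can the Leader earn? Should he keep the Follower out or let him in? How large a cost disadvantage does the first move offset? For a small discrete instance these can be settled by the branch-and-bound algorithm of [1], but the general problem is hard for the second level of the polynomial hierarchy [3]. For uniform demand on a circle the answers are classical (cf. [4,5]). Let the fixed costs of the Leader and the Follower be $\lambda g$ and $g$, where $g$ is small and $\lambda<2$. Then the Leader excludes the Follower with about $1/(2g)$ equally spaced facilities and earns about $1-\lambda/2$.

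We know of no corresponding solution in any higher dimension. Entry into particular planar lattices is studied in [6]. If the numbers of facilities are prescribed, we obtain the $(r|p)$-centroid problem [7], also called the one-round Voronoi game. For uniform demand in a square and large $r=p$, the Follower's share exceeds $1/2$ by a constant [8] (see also [9]), but these papers do not determine its value. Recent bounds for discrete demand are given in [10]. The main difficulty is that an upper bound on the Leader's profit must hold for every arrangement of his facilities.

In this paper we answer the three questions for uniform demand on $\mathbb S^d$ in the limit $d\to\infty$, $g\to0$. The Leader's optimal profit tends to

$$
\Pi(\lambda)=\begin{cases}
1-\lambda, & 0<\lambda\le 1/2,\\
1/(4\lambda), & 1/2\le\lambda\le 3/4,\\
2/3-4\lambda/9, & 3/4\le\lambda\le 3/2,\\
0,&\lambda\ge 3/2
\end{cases}\tag{1}
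$$

(Theorem 2). He holds asymptotically the whole market exactly when $\lambda\le1/2$. At equal costs the Leader and the Follower open about $4/(9g)$ and $2/(9g)$ facilities, serve $2/3$ and $1/3$ of the market, and earn $2/9$ and $1/9$. The first two branches of (1) agree with the sequential contest in which shares are proportional to spending [11]. The other two arise because the Follower can enclose a facility between two of his own.

For the $(r|p)$-centroid problem with $d\to\infty$, $p\ge d^d$ and $r/p\to\kappa$, the Follower's share tends to

$$
\psi(\kappa)=\begin{cases}
\kappa/(1+\kappa), & 0\le\kappa\le1/2,\\
(1+4\kappa)/9, & 1/2\le\kappa\le2,\\
1,&\kappa\ge2
\end{cases}\tag{2}
$$

(Theorem 3).

Our upper bound starts from the idea of [1, Lemma 1]: the consumers left to the Leader cannot pay for one more facility of the Follower. To make this condition sharp, we describe how an arbitrary arrangement looks to a random consumer. In the limit, any two facilities close to him lie either in the same direction or at a right angle (Theorem 1). One consequence is that $N$ caps of measure $v/N$ cover at most $1-e^{-v}+o(1)$ of the sphere as $N,d\to\infty$. Hoehner and Kur [12] obtained such a bound for antipodal families under a restriction on the growth of $N$.

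The limit is a particle system invariant under Gaussian displacements. For independent displacements, such systems were classified in [13,14]. The correlated case was treated in [15] for finitely many correlation values and under a stronger invariance. Here the correlations are arbitrary, and we use instead a bound on the mean number of particles. Lemma 4 is an analogue of Talagrand's positivity principle [16]. Its proof combines Gaussian interpolation with a doubling of variables, a device familiar from [17].

The paper has seven sections. Section 2 states the model. Section 3 constructs the limiting system, and Section 4 determines its structure. Section 5 derives the upper bound for the Leader's profit. Section 6 gives solutions that attain it and treats the $(r|p)$-centroid problem. Section 7 concludes.

## 2. The competitive facility location problem on a sphere

### 2.1. The model

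Let $\mathbb S^d$ be the unit sphere in $\mathbb R^{d+1}$ and $\mu$ its uniform probability measure. Consumers are distributed according to $\mu$. Consumer $y$ prefers site $x$ to site $z$ if $\langle x,y\rangle>\langle z,y\rangle$.

The Leader chooses a finite set $X\subset\mathbb S^d$. The Follower then chooses a finite set $Z\subset\mathbb S^d\setminus X$. Put

$$A(X,Z)=\{y:\ \max_{x\in X}\langle x,y\rangle>\max_{z\in Z}\langle z,y\rangle\},$$

where $\max\emptyset=-\infty$. The profits of the Leader and the Follower are

$$L(X,Z)=\mu(A(X,Z))-\lambda g|X|,\qquad F(X,Z)=\mu(A(Z,X))-g|Z|.$$

Ties have measure zero, so the two shares sum to one if $X\ne\emptyset$.

### 2.2. Responses and optimal values

On a continuum the Follower's supremum need not be attained. Call $Z$ a *response* to $X$ if

$$F(X,Z)\ge\sup_{Z'}F(X,Z')-g^2.$$

Any smaller positive tolerance would serve equally well. With $Z$ ranging over the responses to $X$, the optimal noncooperative and cooperative values are

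$$L^-=\sup_X\inf_Z L(X,Z),\qquad L^+=\sup_X\sup_Z L(X,Z).$$

The choice $X=\emptyset$ shows that $0\le L^-\le L^+$.

Throughout, $\lambda>0$ is fixed, and we consider an arbitrary sequence of instances with $d\to\infty$ and $g\to0$. The sets $X,Z$ vary along the sequence. We omit its index and pass to subsequences freely.

Put $Q(b)=\mu\{y:\langle x,y\rangle\ge b\}$, which does not depend on $x$. Define the *level* of site $x$ for consumer $y$ by

$$t_x(y)=\ln\big(Q(\langle x,y\rangle)/g\big).$$

Lower levels are preferred, and

$$\mu\{y:t_x(y)\le t\}=\min\{1,ge^t\}.\tag{3}$$

Define $c$ by $Q(c)=g$ and put $s=\sqrt{1-c^2}$. The *overlap* of two sites is

$$q_{xz}=1-|x-z|^2/(2s^2).$$

Finally, put $V(y)=\min_{x\in X}e^{t_x(y)}$. Then $gV(y)$ is the measure of the set of sites that $y$ prefers to all of $X$.

### 2.3. The list of notation

- $A=A(X,Z)$: the consumers kept by the Leader
- $\rho,\sigma,\alpha$: the limits of $g|X|$, $g|Z|$ and $\mu(A)$
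- $t_x(y)$, $q_{xz}$: levels and overlaps
- $V(y)$: the exponential of the lowest level in $X$
- $\Phi$: the standard normal distribution function
- $\mathcal N$: a standard normal variable

## 3. The market as seen by one consumer

### 3.1. Displacing a consumer

For uniform $y$ the variable $\sqrt d\langle x,y\rangle$ is asymptotically standard normal. Hence $g\to0$ implies $c\sqrt d\to\infty$. Put

$$h=\frac{s}{c\sqrt d},\qquad \Delta=ch^2=\frac{s^2}{cd}.$$

Then $h=o(s)$ and $\Delta=o(s^2)$.

Fix $\tau>0$. A *$\tau$-displacement* of a point $u\in\mathbb S^d$ is the point

$$y=u\cos\tau h+\omega\sin\tau h,$$

where $\omega$ is a uniform unit vector orthogonal to $u$. If $u$ is uniform, then $(u,y)$ and $(y,u)$ have the same law. Let $e_x$ be the unit vector in the direction of $x-\langle x,u\rangle u$.

**Lemma 1.** *Uniformly for bounded $t$, we have $Q(c-t\Delta)/g\to e^t$. If $x$ and $z$ have bounded levels for $u$, then $\langle e_x,e_z\rangle=q_{xz}+o(1)$ and, in probability,*

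$$t_x(y)=t_x(u)+\tau^2/2-\tau\sqrt d\,\langle e_x,\omega\rangle+o(1).$$

**Proof.** The density of $\langle x,y\rangle$ at $b$ is proportional to $(1-b^2)^{d/2-1}$. The ratio of its values at $c-t\Delta$ and at $c$ is

$$(1+2t/d-t^2h^2/d)_+^{d/2-1}.$$

This tends to $e^t$ locally uniformly, and it is at most $e^{t/2}$ for $t\le0$ and $d\ge4$. Integration gives the first claim. Thus $t_x(y)=(c-\langle x,y\rangle)/\Delta+o(1)$ whenever either side is bounded.

At bounded levels we have $\langle x,u\rangle=(1+o(1))c$, $|x-\langle x,u\rangle u|=(1+o(1))s$ and $\langle x-z,u\rangle=o(s)$. Therefore $|x-z|/s=|e_x-e_z|+o(1)$, which is the second claim. For the third, divide

$$\langle x,u\rangle-\langle x,y\rangle=\langle x,u\rangle(1-\cos\tau h)-(1+o(1))\,s\,\langle e_x,\omega\rangle\sin\tau h$$

by $\Delta=ch^2=sh/\sqrt d$. □

### 3.2. Stationary systems

A *system* is a random sequence of *particles*, possibly finite or empty. The particles have real levels $t_1\le t_2\le\dots$, owners (the Leader or the Follower), and overlaps $q_{ij}=\langle e_i,e_j\rangle$, where the $e_i$ are unit vectors in a Hilbert space.

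Let $G$ be an independent centered Gaussian process on this space with $\mathbb E\,G(v)G(v')=\langle v,v'\rangle$. The *$\tau$-displacement* of the system has the same owners and overlaps, and has levels

$$t_i'=t_i+\tau^2/2-\tau G(e_i).\tag{4}$$

The density $\varphi$ of the increment in (4) satisfies

$$\varphi(a)=e^a\varphi(-a).\tag{5}$$

In particular, the increment preserves the measure $e^t\,dt$. Call a system *stationary* if it has two properties.

**(S1)** For some constant $K$, the mean number of levels in each Borel set $O$ is at most $K\int_Oe^t\,dt$.

**(S2)** For every $\tau$, the $\tau$-displacement has the law of the original system once it is sorted by level, with equal levels kept in their previous order.

**Lemma 2.** *Suppose that $g|X|\to\rho<\infty$ and $g|Z|\to\sigma<\infty$. List $X\cup Z$ in the order of preference of a uniform consumer $u$. Along a subsequence, the levels, owners and overlaps in this list converge in law, and the entries of finite limiting level form a stationary system. Property (S1) holds with $K=\rho$ for the Leader's particles and with $K=\sigma$ for the Follower's.*

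*The list of a $\tau$-displacement $y$ of $u$ converges, jointly with that of $u$, to the $\tau$-displacement of the system. Conditionally independent displacements of $u$ correspond to independent copies of $G$.*

**Proof.** Pad the list with entries of level $+\infty$. For each pair of sites record also

$$\zeta(u)=\sqrt d\,\langle\xi,u\rangle/h,\qquad \xi=(x-z)/|x-z|.$$

The sign of $\zeta$ gives the order of the pair. By compactness of the extended line, all these data converge in law along a subsequence. Formula (3) and Fatou's lemma give (S1) and exclude the level $-\infty$.

Fix $\tau$ and take any joint limit with the data for $y$. Finitely many variables $\sqrt d\langle e_x,\omega\rangle$ are asymptotically Gaussian with covariances $\langle e_x,e_z\rangle$. By Lemma 1, the limiting levels of the particles for $y$ are given by (4).

No other site acquires a finite level. Indeed, by Lemma 1 with $u$ and $y$ interchanged, the mean number of sites with $|t_x(y)|\le M$ and $t_x(u)>M'$ is asymptotically at most

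$$(\rho+\sigma)e^M\,\mathbb P(M+\tau^2/2+\tau\mathcal N>M').$$

This tends to zero as $M'\to\infty$, and the number of sites with $t_x(u)\le M'$ has bounded mean. Hence the limiting list of $y$ is a permutation of the displaced particles. It has the same law as the list of $u$, because $y$ is uniform.

It remains to check the order of equal levels. Almost surely, particles of equal displaced level have overlap 1. We have

$$\zeta(y)=\zeta(u)\cos\tau h+(\tau+o(1))\sqrt d\,\langle\xi,\omega\rangle,$$

so an infinite limiting value of $\zeta$ is preserved. It therefore suffices to show that $\zeta$ is almost surely infinite for pairs of overlap 1.

Suppose that a pair has overlap 1 and finite $\zeta$. Then $|x-z|=o(s)$ and $\langle\xi,u\rangle=O(h/\sqrt d)$. Hence $\langle x-z,u\rangle=o(\Delta)$, and the two limiting levels are equal. Since $\langle\xi,x\rangle=|x-z|/2$, we also have $\langle\xi,e_x\rangle\to0$. In the limit, the increment of $\zeta$ is thus normal with variance $\tau^2$ and independent of the displaced level of the pair.

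Consider the event that the displaced system has at most $N$ levels below $M$, and that among these particles there is a pair with overlap 1 and $|\zeta|<B$. Each member of this pair has at most $N$ partners of overlap 1 and equal level. By a union bound, the event has probability at most $(\rho+\sigma)e^MNB/\tau$. Its probability does not depend on $\tau$, so it is zero. This proves (S2). The same argument applies to two independent vectors $\omega$. □

## 4. The structure of stationary systems

In this section $\mathbb P_0$ and $\mathbb E_0$ denote probability and expectation given the undisplaced system.

### 4.1. Inequalities for overlaps

We use the following estimate twice. Let $a_j$ be fixed numbers and $v_j$ fixed vectors with $\langle v_j,\xi\rangle\ge\eta>0$ for some $|\xi|\le1$. Then, for every interval $T$,

$$\mathbb P\Big(\inf_j\,(a_j-\tau G(v_j))\in T\Big)\le |T|/(\eta\tau).\tag{6}$$

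Indeed, with the rest of $G$ fixed, the infimum decreases at rate at least $\eta\tau$ in the standard normal variable $G(\xi/|\xi|)$.

**Lemma 3.** *Given finitely many numbers $a_j$ and vectors $v_j\in\mathbb R^n$, and given $\gamma\ge0$, put*

$$W(x,y)=\min_{j,k}\big(a_j-\langle v_j,x\rangle+a_k-\langle v_k,y\rangle+\gamma\langle v_j,v_k\rangle\big).$$

*If $G,G'$ are independent standard Gaussian vectors, then $\mathbb E\,W(G,G)\ge\mathbb E\,W(G,G')$.*

**Proof.** Let $W_{jk}$ be the expression under the minimum. For $\beta>0$ put $\Psi=\beta^{-1}\ln\sum_{j,k}e^{-\beta W_{jk}}$, and let $\nu_{jk}$ be the probabilities proportional to $e^{-\beta W_{jk}}$. Then

$$\sum_l\frac{\partial^2\Psi}{\partial x_l\,\partial y_l}=\frac\beta2\sum_{j,k,j',k'}\nu_{jk}\nu_{j'k'}\,\Theta,\qquad \Theta=\langle v_j-v_{j'},\,v_k-v_{k'}\rangle .$$

Interchanging $k$ and $k'$ changes the sign of $\Theta$ and multiplies $\nu_{jk}\nu_{j'k'}$ by $e^{\beta\gamma\Theta}$. The right-hand side therefore equals

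$$\frac\beta4\sum_{j,k,j',k'}\nu_{jk}\nu_{j'k'}\,\Theta\,(1-e^{\beta\gamma\Theta})\le0.$$

By Gaussian integration by parts, the derivative of $\mathbb E\,\Psi(G,\theta G+\sqrt{1-\theta^2}\,G')$ in $\theta\in(0,1)$ is the expectation of this sum of mixed derivatives. Hence $\mathbb E\,\Psi(G,G)\le\mathbb E\,\Psi(G,G')$. As $\beta\to\infty$, the function $\Psi$ tends uniformly to $-W$. □

**Lemma 4.** *In a stationary system, almost surely $q_{jk}\ge q_{ij}q_{ik}$ and $q_{jk}\ge0$ for all $i,j,k$.*

**Proof.** The second inequality follows from the first. Add an independent Poisson process of intensity $e^t\,dt$, with vectors orthogonal to one another and to all the old vectors. By (5) the enlarged system is stationary, and we may take a new particle as $i$.

To prove the first inequality, fix $\gamma>0$ and a level $b$. For a particle $i$ put

$$\bar e_j=e_j-q_{ij}e_i,\qquad \bar q_{jk}=\langle\bar e_j,\bar e_k\rangle=q_{jk}-q_{ij}q_{ik}.$$

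Call $i$ *bad* if $\inf_{j,k}\bar q_{jk}<0$. Obtain levels $t_j''$ from $t_j'$ by keeping $G(e_i)$ and resampling $G$ on the orthogonal complement of $e_i$. Put

$$
\begin{aligned}
D_i'&=\inf_{j,k}(t_j'+t_k'+\gamma\bar q_{jk})-2\min_jt_j',\\
D_i''&=\inf_{j,k}(t_j'+t_k''+\gamma\bar q_{jk})-\min_jt_j'-\min_kt_k''.
\end{aligned}
$$

Both lie in $[-\gamma,\gamma]$. Condition on the system and on $G(e_i)$. Apply Lemma 3 to the first $n$ particles, with $v_j=\tau\bar e_j$ and coefficient $\gamma/\tau^2$, and let $n\to\infty$. By bounded convergence, the conditional mean of $D_i'$ is at least that of $D_i''$. Consequently

$$\mathbb E\sum_{i\text{ bad},\ t_i'\le b}D_i'\ \ge\ \mathbb E\sum_{i\text{ bad},\ t_i'\le b}D_i''.\tag{7}$$

We claim that the right-hand side has nonnegative lower limit as $\tau\to\infty$. Fix $\eta>0$. If $t_i'\le b$ and $D_i''<-\gamma\eta$, then there are $j,k$ with $t_j',t_k''\le b+\gamma$ and $\bar q_{jk}<-\eta$. We bound the mean number of such $i$.

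First consider the cases in which some level $t'_j$ is below $-M$, or more than $N$ levels $t''_k$ are at most $b+\gamma$. For each $i$, both $t'$ and $t''$ have the conditional law (4), and $t_i'=t_i''$. By (S1), (S2) and dominated convergence, the contribution of these cases tends to zero as $M,N\to\infty$, uniformly in $\tau$.

In the remaining cases, condition on the system, $G(e_i)$ and $t''$. For each of the at most $N$ possible $k$, the minimum of $t_j'$ over $\{j:\bar q_{jk}<-\eta\}$ would have to lie in $[-M,b+\gamma]$. By (6) with $\xi=-\bar e_k$, these cases contribute at most $Ke^bN(M+b+\gamma)/(\eta\tau)$, which tends to zero. Thus the lower limit is at least $-\gamma\eta Ke^b$. Since $\eta$ is arbitrary, the claim follows.

By (S2), the left-hand side of (7) does not depend on $\tau$. It is therefore nonnegative. Divide it by $\gamma$ and let $\gamma\to\infty$. Since $D_i'/\gamma\to\inf_{j,k}\bar q_{jk}$, dominated convergence shows that almost surely no bad particle has level at most $b$. As $b$ is arbitrary, there are no bad particles. □

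By Lemma 4 the relation $q_{ij}>0$ is an equivalence. Call its classes *families*. Given the system, different families are displaced independently.

**Lemma 5.** *For every $b$, the probability that some family $C$ satisfies $\mathbb P_0(\min_{i\in C}t_i'\le b)>1/2$ tends to zero as $\tau\to\infty$.*

**Proof.** Fix $\eta>0$ and $M>|b|$, and let $\tau\ge8(M+b)/\eta$. Outside an event of probability $8Ke^{-M}$, we have $\mathbb P_0(\min_jt_j'<-M)\le1/8$. Suppose that this holds and that $C$ is a family as in the statement.

Take $i\in C$. By (6), the minimum of $t_j'$ over $\{j:q_{ij}\ge\eta\}$ lies in $[-M,b]$ with probability at most $1/8$. Hence the event

$$B_i=\{t_j'\le b\text{ for some }j\text{ with }0<q_{ij}<\eta\}$$

has $\mathbb P_0(B_i)\ge1/4$. Its conditional probability given $G(e_i)$ is nondecreasing in $G(e_i)$, and so is the indicator of $t_i'\le b$. These two variables are therefore nonnegatively correlated, and

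$$\sum_{i\in C}\mathbb P_0(t_i'\le b,\ B_i)\ge\frac14\sum_{i\in C}\mathbb P_0(t_i'\le b)\ge\frac18.$$

By (S2), the probability in the statement is at most

$$8Ke^{-M}+8\,\mathbb E\,\#\{i:\ t_i\le b,\text{ and }t_j\le b,\ 0<q_{ij}<\eta\text{ for some }j\}.$$

The expectation tends to zero with $\eta$, by (S1) and dominated convergence. Finally let $M\to\infty$. □

### 4.2. Clusters

We need the following form of Ehrhard's inequality [18]. If $U$ is a concave function of a finite-dimensional Gaussian vector, then $\Phi^{-1}(\mathbb P(U>t))$ is concave in $t$. In particular, $-\ln\mathbb P(U>t)$ is convex.

**Theorem 1.** *In a stationary system, almost surely every overlap is 0 or 1.*

**Proof.** Suppose not. We shall select a set of particles in which a particle of high level is very unlikely to be the first of its family. This will contradict the convexity just stated.

Call a pair *linked* if $0<q_{ij}\le1-\varepsilon$. Let $E$ be the event that no displaced level is below $-M$ and that at most $N$ are at most $M$. By Lemma 4 and (S2), there are positive $\varepsilon,M,N,c_0$, independent of $\tau$, with the following property: with probability at least $3c_0$, the event $E$ holds and some linked pair has both displaced levels at most $M$.

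Put $\pi_i=\mathbb P_0(t_i'\le M)$. Put $w_{ij}=\mathbb P_0(E,\ t_i'\le M,\ t_j'\le M)$ for linked pairs and $w_{ij}=0$ for the others. Choose $n$ with $\mathbb E\sum_{i<j\le n}w_{ij}\ge2c_0$, and let $\delta=c_0/(Ke^M)$. Let $B$ be a subset of the first $n$ particles that maximizes

$$\sum_{i<j,\ i,j\in B}w_{ij}-\delta\sum_{i\in B}\pi_i .$$

The set $B$ depends only on the undisplaced system. Comparing it with the set of all the first $n$ particles, and with each $B\setminus\{i\}$, gives

$$\mathbb E\sum_{i<j,\ i,j\in B}w_{ij}\ge c_0,\qquad \sum_{j\in B}w_{ij}\ge\delta\pi_i\quad(i\in B).\tag{8}$$

For $i\in B$ put

$$U_i=\min\Big\{\frac{t_j'-q_{ij}t_i'}{1-q_{ij}}:\ j\in B\text{ is linked to }i\Big\}.$$

Under $\mathbb P_0$, this is a concave function of a Gaussian vector, has no atoms, and is independent of $t_i'$. On the event defining $w_{ij}$, for $j\in B$ linked to $i$, we have $|U_i|\le M_1:=2M/\varepsilon$. Thus

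$$\sum_{j\in B}w_{ij}\le N\pi_i\,\mathbb P_0(|U_i|\le M_1).$$

By (8), $\mathbb P_0(|U_i|\le M_1)\ge\delta_1:=\delta/N$.

The concave function $\Phi^{-1}(\mathbb P_0(U_i>t))$ therefore drops by at least $\delta_1$ on $[-M_1,M_1]$. For $b\ge M_1$ it follows that

$$\mathbb P_0(U_i>b)\le R(b):=\Phi\Big(\Phi^{-1}(1-\delta_1)-\frac{\delta_1(b-M_1)}{2M_1}\Big).\tag{9}$$

The function $R$ does not depend on $\tau$, and $e^bR(b)\to0$ as $b\to\infty$.

For each family $C$ that meets $B$, put $\Gamma_C(t)=\mathbb P_0(\min_{i\in C\cap B}t_i'>t)$. By independence of the families,

$$H(t):=-\ln\mathbb P_0\big(\min_{i\in B}t_i'>t\big)=-\sum_C\ln\Gamma_C(t).$$

This function is convex and nondecreasing. If $i$ attains the minimum over $C\cap B$, then $U_i\ge t_i'$. Suppose that $\Gamma_C(b+1)\ge1/2$ for all $C$. Then (9) gives

$$H(b+1)-H(b)\le2\sum_C\big(\Gamma_C(b)-\Gamma_C(b+1)\big)\le2R(b)\sum_{i\in B}\mathbb P_0(t_i'\le b+1).$$

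On the other hand, by convexity,

$$\frac1{N^2}\sum_{i<j,\ i,j\in B}w_{ij}\le\mathbb P_0\big(|\min_{i\in B}t_i'|\le M\big)\le H(M)-H(-M)\le2M\big(H(b+1)-H(b)\big).$$

The leftmost quantity is always at most 1. By Lemma 5, the assumption on the $\Gamma_C$ holds with probability tending to one. Taking expectations and letting $\tau\to\infty$, we obtain from (8)

$$c_0/N^2\le4MKe^{b+1}R(b).$$

This is false for large $b$. □

By Theorem 1 the particles split into *clusters*, with overlap 1 inside a cluster and 0 between clusters. A displacement shifts each cluster rigidly and independently of the others. Call the first particle of a cluster its *head*. Displacement preserves heads.

For a set $C$ of particles determined by the system, put $m_C=\sum_{i\in C}\mathbb P_0(t_i'\le0)$.

**Lemma 6.** *Let $C_1,C_2$ be disjoint sets of particles, determined by the system, whose union meets each cluster at most once. Fix $M>0$. Consider the conditional law of the two sets $\{e^{t_i'}:i\in C_l\}\cap[0,M]$, $l=1,2$. Its total variation distance from the law of independent Poisson processes on $[0,M]$ with rates $m_{C_1},m_{C_2}$ tends to zero in mean as $\tau\to\infty$.*

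**Proof.** The points are conditionally independent. Let $\pi_i=\mathbb P_0(t_i'\le\ln M)$. Replacing point $i$ by a Poisson process with the same intensity on $[0,M]$ costs at most $\pi_i^2$ in total variation. By (S1) and (5),

$$\mathbb E\sum_i\pi_i^2\le K\int_{-\infty}^{\ln M}e^t\,\mathbb P\big(t+\tau^2+\sqrt2\,\tau\mathcal N\le\ln M\big)\,dt\to0 .$$

By (5), the conditional intensity of the points of $C$ at $e^t$ is $I(t)=\sum_{i\in C}e^{-t_i}\varphi(t_i-t)$. By (S1),

$$\mathbb E|I(t)-I(\tilde t)|\le K\int|\varphi(a-t)-\varphi(a-\tilde t)|\,da\le K|t-\tilde t|/\tau .$$

Since $m_C=\int_{-\infty}^0e^tI(t)\,dt$, we get $\mathbb E|I(t)-m_C|\le K(|t|+1)/\tau$. The mean $L^1$ distance on $[0,M]$ between the intensity and the constant $m_C$ thus tends to zero. This distance bounds the total variation distance between the two Poisson processes. □

For a system from Lemma 2, let $m_L$, $m_F$ and $m_B$ be the values of $m_C$ for the Leader's heads, the Follower's heads and the Leader's other particles. Then

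$$\mathbb E(m_L+m_B)\le\rho,\qquad\mathbb E\,m_F\le\sigma .\tag{10}$$

Let $\tau\to\infty$ along a sequence on which this triple converges in law, and use the same letters for the limit. Inequalities (10) persist. Lemma 6 and (S2) give the following description.

**Corollary 1.** *The values $e^{t_i}$ of the Leader's heads and of the Follower's heads are distributed as two Poisson processes on $(0,\infty)$ with random rates $m_L$ and $m_F$, independent given these rates.*

**Corollary 2.** *Suppose that $\limsup g|X|\le\rho$. For all $v,\sigma>0$,*

$$\liminf\mu\{V>v\}\ge e^{-\rho v},\qquad\limsup\int e^{-\sigma V}d\mu\le\frac{\rho}{\rho+\sigma}.$$

*With $\lfloor\sigma/g\rfloor$ facilities the Follower can capture a share $\sigma/(\rho+\sigma)-o(1)$. If $0<\rho\le1$, he can earn $(1-\sqrt\rho)^2-o(1)$.*

**Proof.** Apply Lemma 2 with $Z=\emptyset$. Each subsequential limit of $\mu\{V>v\}$ has the form $\mathbb E\,e^{-m_Lv}$, which is at least $e^{-\rho v}$ by Jensen's inequality. Integration against $\sigma e^{-\sigma v}dv$ gives the second inequality.

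If the Follower opens $\lfloor\sigma/g\rfloor$ independent uniform sites, consumer $y$ stays with the Leader with probability $(1-gV(y))^{\lfloor\sigma/g\rfloor}\le e^{-(\sigma-g)V(y)}$. This gives the bound on the share. For the profit, take $\sigma=\sqrt\rho-\rho$, or open nothing if $\rho=1$. □

The first inequality is the covering bound stated in the introduction. The corollary also shows that a set against which no entry is profitable has at least $(1-o(1))/g$ sites, twice the number needed on a circle.

## 5. An upper bound for the Leader's profit

We test a response against two kinds of deviation. The Follower may add one facility near an existing facility of either side, or he may enclose every facility of the Leader.

**Lemma 7.** *Let $Z$ be a response to $X\neq\emptyset$. Suppose that $g|X|\to\rho<\infty$, $g|Z|\to\sigma$ and $\mu(A)\to\alpha$. Then*

$$\alpha^2\le\rho,\qquad\alpha\le\rho+\sigma,\qquad\alpha+\sigma\le2\rho .\tag{11}$$

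**Proof.** For each $x\in X$ choose a unit vector $\xi_x\perp x$, and consider the two sites $x\cos\varepsilon\pm\xi_x\sin\varepsilon$. Every consumer $y$ with $\langle y,\xi_x\rangle\ne0$ prefers one of them to $x$ once $\varepsilon$ is small enough. Hence $\sup_{Z'}F(X,Z')\ge1-2g|X|$. Thus $1-\alpha-\sigma\ge1-2\rho$, which is the third inequality.

Adding one site $z\notin X\cup Z$ cannot raise the Follower's profit by more than $g^2$. Therefore

$$\mu\{y\in A:\ e^{t_z(y)}<V(y)\}\le g+g^2.\tag{12}$$

Averaging (12) over uniform $z$ gives $\int_AV\,d\mu\le1+g$. So the consumers in $A$ with $V>M$ have measure at most $2/M$. It follows that, in the system of Lemma 2, $\alpha$ is the probability that a first particle exists and belongs to the Leader. By Corollary 1,

$$\alpha=\mathbb E\,S,\qquad S=\frac{m_L}{m_L+m_F},$$

where $0/0=0$.

Now let $y_1,y_2$ be conditionally independent $\tau$-displacements of a uniform consumer. Then $y_2$ arises from $y_1$ by two successive displacements. For $x\in X\cup Z$, let $z$ arise from $x$ in the same way. The reflection that interchanges $x$ and $y_1$ shows that, for fixed $y_1$, the levels $t_z(y_1)$ and $t_x(y_2)$ have the same law. Average (12) over this $z$ and sum over $x\in Y$, where $Y$ is $X$ or $Z$. We obtain

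$$\mathbb E\Big[\mathbf 1_A(y_1)\,\#\{x\in Y:\ e^{t_x(y_2)}<V(y_1)\}\Big]\le(1+g)\,g|Y| .$$

Pass to the limiting system by Lemma 2 and Fatou's lemma. We can only decrease the left-hand side by counting heads alone, capping the count at $M$, and requiring $V(y_1)\le M$. The resulting functional is bounded, and the two displacements are independent given the system. We may therefore apply Lemma 6 to both. Let $\tau\to\infty$ and then $M\to\infty$.

Given the rates, the first head in the first displacement belongs to the Leader and has value $v$ with density $m_Le^{-(m_L+m_F)v}$. In the second displacement, the mean numbers of heads of the two sides below $v$ are $m_Lv$ and $m_Fv$. Integrating over $v$ gives

$$\mathbb E\,S^2\le\rho,\qquad\mathbb E\,S(1-S)\le\sigma .$$

The first of these implies $\alpha^2\le\rho$, and their sum is $\alpha\le\rho+\sigma$. □

**Corollary 3.** $\limsup L^+\le\Pi(\lambda)$.

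**Proof.** Only nonempty sets with $g|X|\le1/\lambda$ can give the Leader a positive profit, and every response has $g|Z|\le1+g^2$. So Lemma 7 applies along subsequences. Adding the last two inequalities of (11) gives $2\alpha\le3\rho$. The limiting profit thus satisfies

$$\alpha-\lambda\rho\le\min\{1,\ \sqrt\rho,\ 3\rho/2\}-\lambda\rho .\tag{13}$$

For $\lambda\ge3/2$ the right-hand side is at most zero. For $\lambda<3/2$ its unique maximizer is

$$\rho^*=\min\Big\{1,\ \max\Big\{\frac49,\ \frac1{4\lambda^2}\Big\}\Big\},\tag{14}$$

and its maximum is $\sqrt{\rho^*}-\lambda\rho^*=\Pi(\lambda)$. □

## 6. Asymptotically optimal solutions

### 6.1. The Leader's solution

The function $\psi$ in (2) is concave and nondecreasing. Its middle piece is the tangent to $\kappa/(1+\kappa)$ at $\kappa=1/2$. Hence

$$\psi(\kappa)\ge\max\big\{\kappa/(1+\kappa),\ \min\{1,\kappa/2\}\big\}.\tag{15}$$

**Lemma 8.** *For every $\rho>0$ there are sets $X$ with $g|X|\le\rho$ and the following property. For all sets $Z$ with $g|Z|\to\sigma<\infty$, the Follower's share is at most $\psi(\sigma/\rho)+o(1)$.*

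**Proof.** Take $\lfloor\rho/g\rfloor$ independent uniform sites. The mean of $\mu\{V>1\}$ tends to $e^{-\rho}$. Delete every site that has another one within distance $s/2$.

A cap of chordal radius $s/2$ has measure $Q(1-s^2/8)$. Since $1-s^2/8-c\ge3s^2/8$ and $\Delta=o(s^2)$, Lemma 1 shows that this measure is $o(g)$. So we delete $o(1/g)$ sites on average, and each deletion increases $\mu\{V>1\}$ by at most $g$. We may thus fix sets $X$ whose sites are more than $s/2$ apart and for which

$$\limsup\mu\{V>1\}\le e^{-\rho}.\tag{16}$$

Given sets $Z$, pass to a system as in Lemma 2. Overlaps within $X$ are at most $7/8$, so each cluster contains at most one particle of the Leader. We establish three facts about the rates.

First, $m_L+m_B=\rho$ almost surely. Indeed, Lemma 6 applies to the set of all the Leader's particles, and (16) gives $\mathbb E\,e^{-(m_L+m_B)}\le e^{-\rho}$. The claim follows from (10) and strict convexity of the exponential.

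Second, $m_B\le m_F$. Each particle of the Leader that is not a head is preceded in its cluster by a head of the Follower, and these heads are distinct.

Third, $\mathbb E(m_F+m_B)\le\sigma$. For $z\in Z$ let $x(z)$ be the site of $X$ within distance $s/4$ of $z$, if there is one. It is unique. For a uniform consumer, define two counts:

- $N_1$ counts the sites $z$ with $t_z<0$ for which $x(z)$ is undefined or $t_z<t_{x(z)}$;
- $N_2$ counts the sites $z$ with $t_z<t_{x(z)}<0$.

The reflection that interchanges $z$ and $x(z)$ gives

$$\mathbb P(t_z<t_{x(z)}<0)=\mathbb P(t_{x(z)}<t_z<0).$$

Hence $\mathbb E(N_1+N_2)=g|Z|$. If $x(z)$ precedes $z$, their overlap is at least $31/32$, so by Theorem 1 they lie in one cluster in the limit. Thus, in the limit, $N_1$ counts every head of the Follower with negative level. Likewise $N_2$ is at least the number of the Leader's particles of negative level that are not heads. Fatou's lemma and (S2) prove the third fact.

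By Corollary 1, the upper limit of the Follower's share is at most $\mathbb E[m_F/(m_L+m_F)]$. Put $\kappa=(m_F+m_B)/\rho$ and $b=m_B/\rho$. The first two facts give $0\le b\le\min\{1,\kappa/2\}$ and

$$\frac{m_F}{m_L+m_F}=\frac{\kappa-b}{1+\kappa-2b}.$$

The right-hand side is monotone in $b$. At the two ends of the range it equals $\kappa/(1+\kappa)$ and $\min\{1,\kappa/2\}$. By (15) it is at most $\psi(\kappa)$. Jensen's inequality and the third fact give $\mathbb E\,\psi(\kappa)\le\psi(\sigma/\rho)$. □

**Theorem 2.** *In the model of Section 2, fix $\lambda>0$ and let $d\to\infty$ and $g\to0$ in any manner. Then $L^-\to\Pi(\lambda)$ and $L^+\to\Pi(\lambda)$.*

*Suppose in addition that $\lambda<3/2$, that $Z$ is a response to $X$, and that $L(X,Z)\to\Pi(\lambda)$. Then, with $\rho^*$ from (14),*

$$g|X|\to\rho^*,\qquad g|Z|\to\sqrt{\rho^*}-\rho^*,\qquad\mu(A)\to\sqrt{\rho^*}.$$

**Proof.** Since $L^-\ge0$, Corollary 3 settles the case $\lambda\ge3/2$. Let $\lambda<3/2$. Fix $\rho\in(4/9,1]$, take $X$ from Lemma 8, and let $Z$ be any response. By Corollary 2 and Lemma 8, subsequential limits $\sigma$ and $\alpha$ satisfy

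$$(1-\sqrt\rho)^2\le1-\alpha-\sigma\le\psi(\sigma/\rho)-\sigma .$$

The right-hand side is concave in $\sigma$ and strictly concave on $[0,\rho/2]$. Its derivative vanishes at $\sqrt\rho-\rho$, which is less than $\rho/2$ because $\rho>4/9$. Its value there is $(1-\sqrt\rho)^2$. Therefore $\sigma=\sqrt\rho-\rho$ and $\alpha=\sqrt\rho$.

This proves $\liminf L^-\ge\sqrt\rho-\lambda\rho$. Letting $\rho\to\rho^*$ and using Corollary 3 gives the first statement.

For the second statement, take subsequential limits $\rho,\sigma,\alpha$. Inequality (13) forces $\rho=\rho^*$ and $\alpha=\sqrt{\rho^*}$. By (11), $\sigma\ge\sqrt{\rho^*}-\rho^*$. By Corollary 2, $1-\alpha-\sigma\ge(1-\sqrt{\rho^*})^2$, which is the reverse inequality. □

### 6.2. The $(r|p)$-centroid problem

Now prescribe the numbers of facilities, and consider the Follower's share under optimal play:

$$F_d(r,p)=\inf_{|X|=p}\ \sup_{|Z|=r}\ \mu(A(Z,X)).$$

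**Theorem 3.** *Let $d\to\infty$, $p\to\infty$ and $r/p\to\kappa\in(0,\infty)$. Then $\limsup F_d(r,p)\le\psi(\kappa)$. If also $p\ge d^d$, then $F_d(r,p)\to\psi(\kappa)$. In particular, in this range $F_d(p,p)\to5/9$.*

**Proof.** Put $g=1/p$. Extra sites never reduce a side's share, so Lemma 8 with $\rho=1$ gives the upper bound. For $\kappa\le1/2$, Corollary 2 gives the lower bound.

Let $\kappa>1/2$ and $p\ge d^d$, and let $X$ be arbitrary. Fix $\theta\in(0,1)$ and $\delta>0$ with $2\theta+(1-\theta)/2+\delta<\kappa$.

A cap of measure $\theta$ with a uniform center contains $\theta p$ sites of $X$ on average. Along a generic path of centers this number changes by at most one at a time. Hence some such cap $C$ contains $\theta p+O(1)$ sites. The Follower opens three groups of facilities, at most $r$ in total:

- two sites enclosing each site of $X\cap C$, as in Lemma 7;
- $\lfloor(1-\theta)p/2\rfloor$ independent uniform sites outside $C$;
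- $\lfloor\delta p\rfloor$ independent uniform sites on the whole sphere.

Fix $M$. By the third group, a consumer with $V>M$ stays with the Leader with probability at most $e^{-\delta M}+o(1)$.

By concavity of the sine, a cap of angular radius $a$ has measure at least $(a/\pi)^d$. A cap of measure $M/p$ therefore has radius $O(1/d)$. The consumers within this distance of the boundary of $C$ have measure $O(d^{-1/2})$, and we disregard them.

Consider the other consumers with $V\le M$. Those in $C$ have their nearest site of $X$ in $C$, so the first group captures all but an arbitrarily small measure of them. Those outside $C$ stay with the Leader with probability at most $e^{-V/2}+o(1)$. The Leader's expected share is thus at most

$$J+e^{-\delta M}+o(1),\qquad J=\int_{\mathbb S^d\setminus C}e^{-V/2}\,\mathbf 1_{\{V\le M\}}\,d\mu .$$

To estimate $J$, replace $X\cap C$ by $\lfloor\theta p\rfloor$ independent uniform sites in $C$. This changes $J$ by $o(1)$. For the new set, Corollary 2 gives $\int e^{-V/2}d\mu\le2/3+o(1)$. For a uniform consumer in $C$, the new $V$ is asymptotically exponential with mean 1, so $C$ contributes $2\theta/3+o(1)$ to the mean of this integral. Hence $J\le2(1-\theta)/3+o(1)$.

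Letting $M\to\infty$, we see that the Follower can capture $(1+2\theta)/3-o(1)$. As $\theta$ increases to $\min\{1,(2\kappa-1)/3\}$, the quantity $(1+2\theta)/3$ tends to $\psi(\kappa)$. □

## 7. Conclusions

We have determined the limiting profits, market shares and numbers of facilities in the competitive facility location problem with uniform demand on a sphere of growing dimension. The profit of the Leader is found for all cost ratios, and the other quantities for $\lambda<3/2$. The cooperative and noncooperative values have the same limit, and a random arrangement with its close pairs removed is asymptotically optimal.

The outcome differs from the one on a circle. There the first move offsets any cost ratio below 2, and the Leader excludes the Follower. In high dimension the threshold is $3/2$, and for $1/2<\lambda<3/2$ the Leader leaves the Follower a positive share.

The proofs use compactness and do not say how large $d$ must be for (1) to be accurate. They also use the uniformity of demand and the freedom to open a facility at any point. Explicit error bounds, nonuniform demand, and the exact value in a fixed dimension $d\ge2$ are left open.

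## References

[1] Beresnev V. Branch-and-bound algorithm for a competitive facility location problem. Computers & Operations Research 2013;40:2062–70.

[2] Beresnev VL, Suslov VI. Mathematical model of market competition. Journal of Applied and Industrial Mathematics 2010;4:147–57.

[3] Mel'nikov AA. Computational complexity of the discrete competitive facility location problem. Journal of Applied and Industrial Mathematics 2014;8:557–67.

[4] Prescott EC, Visscher M. Sequential location among firms with foresight. Bell Journal of Economics 1977;8:378–93.

[5] Salop SC. Monopolistic competition with outside goods. Bell Journal of Economics 1979;10:141–56.

[6] Eaton BC, Lipsey RG. The non-uniqueness of equilibrium in the Löschian location model. American Economic Review 1976;66:77–93.

[7] Hakimi SL. On locating new facilities in a competitive environment. European Journal of Operational Research 1983;12:29–35.

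[8] Cheong O, Har-Peled S, Linial N, Matoušek J. The one-round Voronoi game. Discrete & Computational Geometry 2004;31:125–38.

[9] Fekete SP, Meijer H. The one-round Voronoi game replayed. Computational Geometry 2005;30:81–94.

[10] de Berg M, van Wordragen G. Improved bounds for discrete Voronoi games. arXiv:2602.16518; 2026.

[11] Linster BG. Stackelberg rent-seeking. Public Choice 1993;77:307–21.

[12] Hoehner S, Kur G. On the optimality of random partial sphere coverings in high dimensions. arXiv preprint; 2025.

[13] Liggett TM. Random invariant measures for Markov chains, and independent particle systems. Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete 1978;45:297–313.

[14] Ruzmaikina A, Aizenman M. Characterization of invariant measures at the leading edge for competing particle systems. Annals of Probability 2005;33:82–113.

[15] Arguin L-P, Aizenman M. On the structure of quasi-stationary competing particle systems. Annals of Probability 2009;37:1080–113.

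[16] Talagrand M. Mean field models for spin glasses, vol. II. Berlin: Springer; 2011.

[17] Crandall MG, Ishii H, Lions P-L. User's guide to viscosity solutions of second order partial differential equations. Bulletin of the American Mathematical Society 1992;27:1–67.

[18] Ehrhard A. Symétrisation dans l'espace de Gauss. Mathematica Scandinavica 1983;53:281–301.
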